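# Thresholds for Multi-scale Approximation by Piecewise Polynomials

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-scale synopsis is one nested sequence of partitions that approximates the data well for every number of pieces $k$. Acharya, Diakonikolas, Hegde, Li, and Schmidt [ADH+15] construct such a sequence for histograms, using $8k$ pieces to come within twice the optimal $k$-piece $\ell_2$-error. They also fit piecewise polynomials, for one $k$ at a time. We ask how many extra pieces are forced by nestedness itself when the pieces are polynomials of degree $d$.

The answer has two thresholds. With $2k-1$ pieces, twice the optimal error is attainable for all $k$ simultaneously, in linear time, and for every degree. With $\alpha k$ pieces for any fixed $\alpha<2$, the error ratio must grow exponentially in $d$. Below a second threshold $\alpha_d$, no finite ratio is possible. For piecewise linear functions this threshold is exactly $4/3$. In general, we identify $\alpha_d$ with the value of a hitting set problem, which lies between $4/3$ and $5/3$ for all $d\ge1$. Our lower bounds are unconditional and apply to every top-down or bottom-up method that produces one nested sequence.

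## 1. Introduction

The space available for a synopsis is often unknown when the synopsis is built. It is then convenient to rank the possible breakpoints once, and to keep as many of them as the budget later allows. The standard heuristics for segmenting time series work in this way, since they repeatedly split an interval or merge two neighbors [KCHP01]. So does the multi-scale histogram algorithm of [ADH+15].

Optimal partitions for different budgets are not nested, so a ranking has a cost. For histograms, the cost is a constant factor in the error. For piecewise linear functions it can be unbounded. Consider
$$q=(\eta,\ 0,\ 0,\ 1,\ 3,\ 5+\eta)$$
with small $\eta>0$. Cutting after the third entry gives error $O(\eta)$, and every other single cut gives error $\Omega(1)$. Two cuts give error zero, but only if they follow the second and fourth entries. As $\eta\to0$, no ranking stays within a bounded factor of the optimum for both two and three pieces.

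A nested synopsis must therefore use more pieces than the optimum it competes with. In this work we ask how many more. One consequence concerns the bound of about $(2+2/\delta)k$ pieces for the generalized merging algorithm of [ADH+15]. Its leading constant $2$ turns out to be exactly the point at which nested guarantees become independent of the function class.

## 2. Our Results and Techniques

### 2.1 Basic Definitions.

Fix $q:[n]\to\mathbb R$ and a class $\mathcal F$ of functions on $[n]$ that contains the constants. We write $f_I$ for the restriction of $f$ to an interval $I$, and set
$$\mathrm{dist}(I)=\inf_{f\in\mathcal F}\|(q-f)_I\|_2,\qquad \mathrm{err}(I)=\mathrm{dist}(I)^2 .$$
If $I_1,\dots,I_r$ are disjoint subintervals of $I$, then
$$\mathrm{err}(I_1)+\dots+\mathrm{err}(I_r)\le \mathrm{err}(I).\tag{1}$$

**Cuts and Hierarchies.** The *cut* $x\in[n-1]$ separates $x$ from $x+1$. It is *inside* $I$ if $x,x+1\in I$. A set $X$ of cuts divides $[n]$ into $|X|+1$ *cells*. The best fit on these cells has error
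$$E(X)=\Big(\sum_{\text{cells }I}\mathrm{err}(I)\Big)^{1/2}.$$
Adding cuts never increases $E$. Let $\mathrm{opt}_k=\min_{|X|\le k-1}E(X)$.

A *hierarchy* is an ordering of the $n-1$ cuts. Its *level* $H_t$ consists of the first $t-1$ cuts, or all of them if $t>n$. Every chain of cut sets extends to a hierarchy.

**The Price of a Hierarchy.** Let $\mathcal F$ be the polynomials of degree at most $d$, and let $\alpha\ge1$. We define $\beta_d(\alpha)$ as the infimum of all $\beta$ with the following property: there is a $k_0$ such that every $q$, on every domain $[n]$, has a hierarchy with
$$E(H_{\lfloor\alpha k\rfloor})\le\beta\cdot\mathrm{opt}_k\qquad\text{for all }k\ge k_0 .$$
If there is no such $\beta$, then $\beta_d(\alpha)=\infty$. The *critical inflation* is
$$\alpha_d=\inf\{\alpha\ge1:\beta_d(\alpha)<\infty\}.$$
The parameter $k_0$ prevents lower bounds from exploiting rounding at small $k$. Adding a constant to $q$ and rescaling preserves all error ratios, so our lower bounds also hold for probability distributions.

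### 2.2 Main Results.

**THEOREM 2.1 (MAIN).**

1. *$\beta_d(2)\le2$ for every $d$.*
2. *For every $\alpha<2$, we have $\beta_d(\alpha)\ge2^{\Omega(d)}$ as $d\to\infty$. There is an absolute constant $C$ such that $\beta_d(\alpha)\le C^{d+1}$ whenever $\alpha>\alpha_d$.*
3. *$\alpha_0=1$ and $\alpha_1=4/3$. Moreover, $4/3\le\alpha_2\le5/3$, and $11/8\le\alpha_d\le5/3$ for all $d\ge3$.*

For $d\ge1$ this gives three regimes.

| Number of pieces | Best possible error ratio |
|---|---|
| $\alpha k$ with $\alpha<4/3$ | unbounded |
| $\alpha k$ with fixed $5/3<\alpha<2$ | $2^{\Theta(d)}$ |
| $2k-1$ | at most $2$ |

We do not determine $\alpha_d$ exactly for $d\ge2$, nor the best constant in the last row. The upper bound in part 2 is an existence result. Part 1 comes from a fast algorithm that works for every class. Running times count arithmetic operations, and an $s$-sparse input is given as a sorted list of its nonzero entries.

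**THEOREM 2.2 (MULTI-SCALE FITTING).** *For every $\mathcal F$ and every $s$-sparse $q$, a tree representing a hierarchy with*
$$E(H_{2k-1})\le2\cdot\mathrm{opt}_k\qquad\text{for all }k\ge1$$
*can be built with $O(s)$ evaluations of $\mathrm{err}$ and $O(s)$ further time. For polynomials of degree $d$, the total time is $O((d+1)^2s)$. The level $H_t$ can be read off in time $O(t\log t)$.*

By [ADH+15, Lemma 3.1], the empirical distribution of $m=O(\varepsilon^{-2}\log(1/\delta))$ samples from $p$ is within $\ell_2$-distance $\varepsilon/3$ of $p$ with probability $1-\delta$. The triangle inequality then gives:

**COROLLARY 2.1.** *From the sorted samples, one can build in time $O((d+1)^2m)$ a hierarchy with the following property. With probability $1-\delta$, it yields for every $k$ a piecewise degree-$d$ polynomial $f$ with at most $2k-1$ pieces and $\|f-p\|_2\le2\cdot\mathrm{opt}_k(p)+\varepsilon$.*

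We briefly describe the techniques. The algorithm merges two neighbors when their union has locally smallest error. The usual analysis of merging uses surplus pieces to show that every merge is cheap, and at $2k-1$ pieces there is no surplus. We count the cells above each error threshold instead, and integrate over the threshold.

For a fixed degree, we round a coarse optimal partition to the cuts of a finer one. Rounding fails only when a polynomial would have to be extrapolated from fewer than $d+1$ points. This reduces the value of $\alpha_d$ to a problem about hitting windows of $d+1$ consecutive cuts.

For the exponential lower bound, we place smoothed truncated powers at the nodes of a binary tree. Each node can be served by one cut, which is useless at finer scales, or by two cuts, which may be reused. Either choice costs a factor of two on average.

### 2.3 Comparison with Previous Work.

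The closest result is [ADH+15, Theorem 3.5], which gives nested histograms with $8k$ pieces and ratio $2$ in linear time. Its approximation argument also applies to other classes. Given exact optima, the doubling technique of [CKNY08] gives $4k$ pieces and ratio $1$. We know of no earlier lower bound on the number of pieces in a nested piecewise polynomial approximation.

Buragohain, Shrivastava, and Suri [BSS07] merge the pair whose union has the smallest error, and obtain a $2k$-piece guarantee for the *maximum* error. Our algorithm uses their rule, implemented with the nearest-neighbor chain idea from clustering [Mur83]. Our contribution there is the analysis for the sum of squared errors.

Arutyunova and Röglin [AR22] determine the price of hierarchy for metric $k$-center and $k$-diameter clustering. It is a constant, even with exactly $k$ clusters. Upper bounds of this kind round one solution to another at geometrically spaced error scales, as in the framework of Lin et al. [LNRW10], and we use that scheme as well. For histograms, the rounding step is essentially that of Terzi and Tsaparas [TT06], so we claim no novelty for $\alpha_0=1$. The example in Section 1 shows that no such step exists for $d=1$ without extra pieces.

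Our hitting set problem is an offline form of online unit clustering [CZ09]. The bound $5/3$ uses the online algorithm of Ehmsen and Larsen [EL13].

**Paper Structure.** Section 3 proves Theorem 2.2. Section 4 proves part 3 of Theorem 2.1 and the upper bound in part 2. Section 5 proves the exponential lower bound. Calculations with polynomials are deferred to the appendix.

## 3. Hierarchies with $2k-1$ Pieces

### 3.1 The Algorithm.

Let $X^0$ consist of the cuts on both sides of each nonzero entry of $q$. Then $|X^0|\le2s$ and $E(X^0)=0$. The algorithm deletes these cuts one at a time. The *key* of a remaining cut is the value of $\mathrm{err}$ on the union of its two adjacent cells. By (1), keys never decrease.

> **Algorithm 1** Merging at local minima.
>
> 1. Store $X^0$ in a linked list, and let $z$ be its leftmost cut.
> 2. While the list is nonempty:
>    - If the right neighbor of $z$ exists and has a smaller key, move $z$ there.
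>    - Otherwise, let $T(z)$ be the union of the two cells at $z$, and set $h(z)=\mathrm{err}(T(z))$. Delete $z$ and update the keys of its neighbors. Move to the second cut to the left of $z$, or to the leftmost remaining cut if there is no such cut.

Keys strictly decrease from the start of the list to $z$. Hence the key of a deleted cut is at most the keys of its neighbors. Each deletion moves the pointer back by at most two positions, so there are $O(s)$ steps. For polynomials, each key takes time $O((d+1)^2)$ by Appendix A.1.

The merges form a binary tree whose inner nodes are the cuts of $X^0$. By (1), the *height* $h$ does not decrease toward the root. Our hierarchy lists $X^0$ by decreasing height, breaking ties in favor of later deletions, and then lists the other cuts. Ancestors precede descendants, so a priority queue extracts $H_t$ from the tree in time $O(t\log t)$. For the same reason, each cell of a level contained in $X^0$ is either a cell of $X^0$ or an interval $T(z)$. In the latter case we call $z$ its *root*.

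### 3.2 Analysis of Algorithm 1.

For $t>0$, let $X(t)=\{z\in X^0:h(z)>t\}$.

**LEMMA 3.1.** *If $A$ and $B$ are adjacent cells of $X(t)$, then $\mathrm{err}(A\cup B)>t$.*

PROOF. Let $z$ be the cut between $A$ and $B$. Among $z$ and the cuts bounding $A\cup B$, let $y$ be the first to be deleted. Just before this deletion, both cells at $z$ lie in $A\cup B$. It thus suffices to show that the key of $z$ then exceeds $t$.

This is clear if $y=z$. Otherwise, the neighbor of $y$ in the direction of $z$ has key at least $h(y)>t$. Keys never decrease, so this neighbor belongs to $X(t)$. It must therefore be $z$. □

PROOF OF THEOREM 2.2. Let $P=H_{2k-1}$. We may assume that $E(P)>0$, so $P\subset X^0$ and $|P|=2k-2$. Let $\lambda$ be the largest value of $\mathrm{err}$ on a cell of $P$. All cuts of $P$ precede the root of that cell, so $P\subseteq X(t)$ for $0<t<\lambda$.

Let $Q_1,\dots,Q_k$ be an optimal partition, and let $o_i=\mathrm{err}(Q_i)$. Assign each integer in $Q_i$ to the index $i$, and assign $0$ to the index $1$. Let $m_i$ and $m_i(t)$ count the points of $P\cup\{0,n\}$ and of $X(t)\cup\{0,n\}$ assigned to $i$. Then
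$$\sum_{i=1}^k(m_i-2)=0.\tag{2}$$

The interval $Q_i$ contains at least $m_i(t)-1$ consecutive cells of $X(t)$. Pairing them and applying Lemma 3.1 and (1) gives
$$m_i(t)-2\le2\lfloor o_i/t\rfloor.\tag{3}$$
Letting $t$ increase to $\lambda$, we obtain $m_i-2\le2j_i$, where $j_i=\lfloor o_i/\lambda\rfloor$.

Let $N_i(t)$ count the cells of $P$ that have $\mathrm{err}>t$ and whose root lies in $Q_i$. Put $G_i(t)=N_i(t)+m_i-2$. By (2),
$$E(P)^2=\int_0^\lambda\sum_iN_i(t)\,dt=\sum_i\int_0^\lambda G_i(t)\,dt .$$
We bound $G_i(t)$ in two ranges.

**Case (i): $t>o_i/(j_i+1)$.** The roots counted by $N_i(t)$ lie in $X(t)\setminus P$, so $N_i(t)+m_i\le m_i(t)$. By (3), $G_i(t)\le2j_i$.

**Case (ii): $t\le o_i/(j_i+1)$.** Let $N_i'(t)$ count the cells of $P$ that have $\mathrm{err}>t$ and are contained in $Q_i$. At most two cells meet $Q_i$ without being contained in it. Hence $G_i(t)\le N_i'(t)+2+2j_i$.

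By (1), $\int_0^\lambda N_i'(t)\,dt\le o_i$. The two cases therefore give
$$\int_0^\lambda G_i(t)\,dt\le2j_i\lambda+\frac{2o_i}{j_i+1}+o_i .$$
The right side is $3o_i$ if $j_i=0$, and at most $4o_i$ if $j_i\ge1$. Summing over $i$ yields $E(P)^2\le4\cdot\mathrm{opt}_k^2$. □

For a level with $M\ge2k$ cells and positive error, summing (3) gives $\lambda\le2\,\mathrm{opt}_k^2/(M+1-2k)$. At most $k-1$ cells have an optimal cut inside them, so $E(H_M)^2\le\mathrm{opt}_k^2+(k-1)\lambda$. The same hierarchy thus has ratio $\sqrt{1+\delta}$ at $\lfloor(2+2/\delta)k\rfloor$ pieces. This is the trade-off of [ADH+15, Theorem 3.3], now for all $k$ and $\delta$ at once.

## 4. The Critical Inflation for a Fixed Degree

From now on, $\mathcal F$ consists of the polynomials of degree at most $d$. Put $w=d+1$.

**DEFINITION 4.1.** *A* window *is a set $W_i=\{i,\dots,i+w-1\}$ of integers. For a finite family $U$ of windows, $\tau(U)$ is the size of a smallest set that meets all of them. A number $\rho\ge1$ is* admissible *if there is a constant $c$ such that every chain $U_1\subseteq\dots\subseteq U_L$ of finite families has hitting sets $S_1\subseteq\dots\subseteq S_L$ with*
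$$|S_j|\le\rho\,\tau(U_j)+c\qquad\text{for all }j.$$
*Let $\rho_w$ be the infimum of the admissible numbers.*

**THEOREM 4.1.** *We have $\alpha_d=\rho_w$. Moreover, $\beta_d(\alpha)\le C^w$ for all $\alpha>\rho_w$, where $C$ is an absolute constant.*

### 4.1 Rounding One Partition to Another.

We write $A\lesssim B$ if $A\le C^wB$ for an absolute constant $C$. For $i\in[n-w]$, let $D_i=\Delta^wq(i)$, where $\Delta$ is the forward difference operator. This number depends on the values of $q$ on $[i,i+w]$, and $W_i$ is the set of cuts inside that interval. Define
$$\sigma(I)^2=\sum_{[i,i+w]\subseteq I}D_i^2,\qquad \mathrm{miss}(X)^2=\sum_{W_i\cap X=\emptyset}D_i^2 .$$
Thus $\mathrm{miss}(X)^2$ is the sum of $\sigma(I)^2$ over the cells of $X$. The next two lemmas are proved in Appendix A.2.

**LEMMA 4.1.** *Every interval satisfies $2^{-w}\sigma(I)\le\mathrm{dist}(I)\le4^{|I|}\sigma(I)$. Consequently, $2^{-w}\mathrm{miss}(X)\le E(X)\le4^n\,\mathrm{miss}(X)$.*

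**LEMMA 4.2 (GLUING).** *If intervals $I,J$ satisfy $|I\cap J|\ge\max\{w,|J|/2\}$, then $\mathrm{dist}(I\cup J)\lesssim\mathrm{dist}(I)+\mathrm{dist}(J)$.*

They allow us to round a cut set $X$ into a cut set $Y$, provided that a set $S$ takes care of the important windows.

**LEMMA 4.3 (ROUNDING).** *Let $X$ and $S\subseteq Y$ be cut sets. Let $X'$ consist of the cuts of $X$ at distance more than $d$ from $S$. There is a set $P$ with $S\subseteq P\subseteq Y$ such that*
$$|P|\le|S|+|X'|\qquad\text{and}\qquad E(P)\lesssim E(X)+E(Y)+\mathrm{miss}(S).$$

PROOF. Move each $x\in X'$ to a nearest point of $Y\cup\{0,n\}$. Let $P$ consist of $S$ and the resulting points other than $0$ and $n$. Let $f$ and $g$ be the best piecewise polynomial fits for $X$ and $Y$. For a cell $Z=(z,z']$ of $P$, put
$$\eta=\|(q-f)_Z\|_2+\|(q-g)_Z\|_2+\sigma(Z).$$
It suffices to show that $\mathrm{dist}(Z)\lesssim\eta$, since we can then sum the squares over all cells.

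Call a subinterval of $Z$ *easy* if it lies in a cell of $X$, lies in a cell of $Y$, or has at most $4w$ points. Every easy interval $I$ has $\mathrm{dist}(I)\lesssim\eta$, by Lemma 4.1 in the last case. We may therefore assume that $Z$ is not easy. Let $y\le y'$ be the first and last cuts of $Y$ inside $Z$, and set
$$a=\max\{w,\lfloor(y-z)/2\rfloor\},\qquad b=\max\{w,\lfloor(z'-y')/2\rfloor\}.$$
The intervals $F=(z,z+2a]$ and $F'=(z'-2b,z']$ are easy.

We claim that every $x\in X$ inside $Z$ satisfies $x\le z+a$ or $x\ge z'-b$. If $x\notin X'$, then $x$ is within $d$ of a cut of $S$. No such cut is inside $Z$, so $x$ is within $d$ of $z$ or $z'$. If $x\in X'$, then $x$ was moved to $z$ or to $z'$. Hence it is at least as close to $z$ as to $y$, or at least as close to $z'$ as to $y'$. This proves the claim.

**Case (i): $2a+2b\le|Z|$.** By the claim, $(z+a,z'-b]$ lies in a cell of $X$. It contains half of $F$ and half of $F'$, so two applications of Lemma 4.2 give $\mathrm{dist}(Z)\lesssim\eta$.

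**Case (ii): $2a+2b>|Z|$.** Since $y\le y'$, the numbers $a$ and $b$ cannot both exceed $w$. By symmetry, assume $b=w$. Then $F$ omits fewer than $2w$ points of $Z$. Apply Lemma 4.2 to $F$ and the last $4w$ points of $Z$. □

### 4.2 Reduction to Nested Hitting Sets.

PROOF OF THEOREM 4.1. **Upper bound.** Let $\rho<\alpha$ be admissible, with constant $c$. Let $K\ge1$ be the factor hidden in Lemma 4.3, and put $\Gamma=K(2+2^{w+1})$. For each integer $j$, let $X_j$ be a smallest cut set with $E(X_j)\le\Gamma^{-j}$. We use a range $j_0\le j\le J$ such that $X_{j_0}=\emptyset$ and $E(X_J)=0$. Such a range exists because there are finitely many cut sets.

Let $U_j$ consist of the windows $W_i$, $i\in[n-w]$, that are hit by *each* of $X_j,\dots,X_J$. These families increase with $j$. Let $S_j\subseteq[n-1]$ be nested hitting sets for them, as in Definition 4.1. A window missed by $S_j$ is missed by one of $X_j,\dots,X_J$, so
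$$\mathrm{miss}(S_j)\le\sum_{i=j}^J\mathrm{miss}(X_i)\le2^{w+1}\Gamma^{-j}.$$

Set $P_{J+1}=[n-1]$. For $j=J,\dots,j_0$, obtain $P_j$ from Lemma 4.3 with $X=X_j$, $Y=P_{j+1}$, and $S=S_j$. The condition $S\subseteq Y$ holds inductively because the sets $S_j$ are nested. At $j=J$ all three error terms vanish, so $E(P_J)=0$. Downward induction gives
$$E(P_j)\le K\big(\Gamma^{-j}+\Gamma^{-j}+2^{w+1}\Gamma^{-j}\big)=\Gamma^{1-j}.$$

Suppose that $b_j$ cuts of $X_j$ lie in a window of $U_j$. These cuts hit all of $U_j$, and each is within $d$ of $S_j$. Therefore
$$|P_j|\le(\rho b_j+c)+(|X_j|-b_j)\le\rho|X_j|+c .$$

Given $k$, take the largest $j\le J$ with $\mathrm{opt}_k\le\Gamma^{-j}$. Then $|X_j|\le k-1$ and $E(P_j)\le\Gamma^2\,\mathrm{opt}_k$. The set $P_j$ has at most $\rho k+c$ cells, which is at most $\alpha k$ once $k\ge c/(\alpha-\rho)$. Extending the chain $(P_j)$ to a hierarchy gives $\beta_d(\alpha)\le\Gamma^2$.

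**Lower bound.** Suppose that $\alpha$ permits a finite ratio $\beta$ for all $k\ge k_0\ge1$. Take any chain $U_1\subseteq\dots\subseteq U_L$, translated so that its windows lie in $[n-1]$, and let $U_0=\emptyset$. Every sequence is the $w$-th difference of some function. For $0<\eta<1$, we can thus choose $q$ with $D_i=\eta^j$ when $W_i\in U_j\setminus U_{j-1}$, and $D_i=0$ otherwise.

Put $k_j=\tau(U_j)+k_0$. By Lemma 4.1, $\mathrm{opt}_{k_j}\le4^n\sqrt n\,\eta^{j+1}$. A cut set that misses a window of $U_j$ has error at least $2^{-w}\eta^j$. For small enough $\eta$, the level $H_{\lfloor\alpha k_j\rfloor}$ must therefore hit $U_j$. These levels are nested and have size at most $\alpha\tau(U_j)+\alpha k_0$. Hence $\alpha$ is admissible. □

### 4.3 Bounds on Nested Hitting Sets.

Together with Theorem 4.1, the following result proves part 3 of Theorem 2.1.

**THEOREM 4.2.** *We have $\rho_1=1$ and $\rho_2=4/3$. For $w\ge2$ we have $4/3\le\rho_w\le5/3$, and for $w\ge4$ we have $\rho_w\ge11/8$.*

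PROOF. Identify $W_i$ with its index $i$. The windows hit by one point form a *block* of $w$ consecutive indices. The task is thus to cover growing sets of integers by growing sets of blocks. The case $w=1$ is trivial.

**Lower bound $4/3$.** This example is essentially the online lower bound of [CZ09]. Let $U_1=\{0,w-1\}$ and $U_2=[-1,2w-2]$, with optima $1$ and $2$. If $|S_1|=1$, its block is $[0,w-1]$, and the indices $-1$ and $w$ need two further blocks. Hence $|S_1|+|S_2|\ge4$ in all cases. For $N$ distant copies we get $4N\le3N\rho+2c$. Now let $N\to\infty$.

**Lower bound $11/8$.** For $w\ge4$, let
$$U_1=\{0,w-1\},\qquad U_2=[-w+1,0]\cup[2,w+1],\qquad U_3=[-w-1,2w-2],$$
with optima $1,2,3$. There are three cases.

- If $|S_1|=1$, its block is $[0,w-1]$. Then $U_2$ needs a further block on each side, and $U_3$ needs two on the left. The sizes are at least $(1,3,4)$.
- If $|S_1|=|S_2|=2$, the two blocks are the two parts of $U_2$. The indices $-w$, $1$, and $w+2$ need three more. The sizes are at least $(2,2,5)$.
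- Otherwise, the sizes are at least $(2,3,3)$.

In each case $|S_1|+2|S_2|+|S_3|\ge11$, while the same combination of the optima is $8$. Distant copies again remove the additive constant.

**Upper bound $5/3$.** The algorithm of [EL13] receives real numbers one at a time and assigns each irrevocably to a cluster. Every cluster has diameter at most $1$. On every input, the number of clusters is at most $5/3$ times the minimum, up to an additive constant.

Feed it the numbers $i/(w-1)$ for $i\in U_1$, then for $i\in U_2\setminus U_1$, and so on. Each final cluster fits in a block. Let $S_j$ consist of the blocks of the clusters that are open once $U_j$ has been read.

**Upper bound $4/3$ for $w=2$.** Refine the chain so that $|U_t|=t$. A *run* is a maximal set of consecutive integers in some $U_t$. A run of length $\ell$ contributes $\lceil\ell/2\rceil$ to $\tau(U_t)$. Any two runs, even from different times, are either nested or separated by at least one integer.

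In each inclusion-minimal run of even length, choose one pair $\{i,i+1\}$ and call $i$ *special*. Special indices differ by at least $3$. Set $x_i=2/3$ for special $i$, and $x_i=1/3$ otherwise. Then $x_{i-1}+x_i\le1$ for all $i$.

We draw a random matching on a finite range containing all the indices. Let $\xi_i$ indicate that $\{i,i+1\}$ is chosen. The first indicator has the prescribed mean $x_i$. After that, $\xi_i=0$ if $\xi_{i-1}=1$, and otherwise $\xi_i=1$ with probability $\kappa_i=x_i/(1-x_{i-1})$. By induction, $\mathbb E\xi_i=x_i$.

Use one block for each chosen pair and one for each unmatched index, opening a block when its first index arrives. This gives nested covers with $|S_t|\le t-M_t$, where $M_t$ counts the chosen pairs contained in $U_t$. The expected number of chosen pairs in a run of length $\ell$ is at least $(\ell-1)/3$. If $\ell$ is even, the run contains a special pair, and the expectation is at least $\ell/3$. Therefore
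$$\mathbb E[t-M_t]\le\tfrac43\,\tau(U_t).$$

It remains to find one matching that works for all $t$. We have
$$\mathbb E[\xi_i-x_i\mid\xi_{i-1},\xi_{i-2},\dots]=-\kappa_i(\xi_{i-1}-x_{i-1}).$$
Every $\kappa_i$ is at most $1$, and one of any three consecutive values equals $1/2$. Thus $|\mathrm{Cov}(\xi_i,\xi_j)|\le2^{-\lfloor|i-j|/3\rfloor}$, and $\mathrm{Var}(M_t)=O(t)$.

At $t=v^4$, Chebyshev's inequality bounds the probability of a deviation larger than $Av^3$ by $O(A^{-2}v^{-2})$. For a large constant $A$, these probabilities sum over $v\ge1$ to less than $1$. Fix a matching with no such deviation. Every $t$ exceeds the preceding fourth power by $O(t^{3/4})$, and $t\le2\tau(U_t)$. Hence
$$|S_t|\le\tfrac43\,\tau(U_t)+O\big(\tau(U_t)^{3/4}\big)\qquad\text{for all }t,$$
so every $\rho>4/3$ is admissible. □

## 5. An Exponential Lower Bound Below $2k$ Pieces

**THEOREM 5.1.** *For every $\alpha<2$ there is a $\gamma>0$ such that $\beta_d(\alpha)\ge2^{\lfloor\gamma d\rfloor}$ for all sufficiently large $d$.*

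Choose an integer $L$ with $2L-2>\alpha(L+2)$. Let $\gamma$ be the reciprocal of an integer, and put $\Lambda=\gamma^{-2}$ and $R=10\Lambda$. We take $\gamma$ small enough that
$$3\gamma\le44^{-2}\qquad\text{and}\qquad\gamma\ln\big(2R^{L^2}\big)\le1/64.\tag{4}$$
These constants depend only on $\alpha$. For large $d$, put $r=\lfloor\gamma d\rfloor$ and $\theta=44^{-r}$. In this section, all polynomials have degree at most $d$.

### 5.1 The Construction.

Our building block is a smoothed version of $u_+^r=\max\{u,0\}^r$. Its properties are proved in Appendix A.3.

**LEMMA 5.1.** *There is a function $\varphi:\mathbb R\to\mathbb R$ for which (a) and (b) hold. The truncated power satisfies (c).*

(a) *$\varphi$ is a polynomial on each of $(-\infty,-2]$, $[-2,2]$, and $[2,\infty)$. Also, $|\varphi(u)|\le|u|^r$.*

(b) *$|\varphi(u)-u_+^r|$ is at most $\theta$ for all $u$, and at most $R^{-L^2r}$ for $|u|\ge1/2$.*

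(c) *Take a uniform grid of spacing at most $1/(4d^2)$ that contains $0$ and $1/4$. Every polynomial differs from $u_+^r$ by at least $11^{-r}/7$ at some grid point of $[-\Lambda,1/4]$. The same holds for $[-1/4,\Lambda]$.*

Define the levels $V_0,\dots,V_{L-1}$ of a binary tree of real numbers by
$$V_0=\{0\},\qquad V_{j+1}=\{x\pm R^{-j}:x\in V_j\}.$$
A node $x\in V_j$ has the local coordinate $u=R^j(y-x)$. In this coordinate, its *region* is $[-\Lambda,\Lambda]$, and its two *arms* are $[-\Lambda,1/4]$ and $[-1/4,\Lambda]$. Its *core* is their intersection $[-1/4,1/4]$.

The regions of the two children are $[-1.1,-0.9]$ and $[0.9,1.1]$. It follows that the regions of level $j$ and the cores of all earlier levels are pairwise disjoint.

Our domain consists of the multiples of $R^{-(L-1)}/(4d^2)$ in $[-\Lambda,\Lambda]$. It has $n_0=O(d^2)$ points, and we identify it affinely with $[n_0]$. Set
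$$q_0(y)=\sum_{j=0}^{L-1}a_j\sum_{x\in V_j}\varphi\big(R^j(y-x)\big),\qquad a_j=R^{-j(L+1)r},$$
and let $\varepsilon_j=2^L\sqrt{n_0}\,a_j\theta$.

**LEMMA 5.2.** *For large $d$ and every $j$, cutting after the points of $V_j$ gives error at most $\varepsilon_j$. Every arm $B$ of level $j$ has $\mathrm{dist}(B)\ge3^r\varepsilon_j$.*

PROOF. The sum defining $q_0$ has fewer than $2^L$ terms. All local coordinates on the domain are at most $R^L$ in absolute value. By (a), a term of level greater than $j$ is therefore bounded by $a_{j+1}R^{Lr}=a_jR^{-r}\le a_j\theta$.

Consider a cell obtained by cutting at $V_j$. It lies on one side of each node of level $j$. By (b), each term of that level is within $a_j\theta$ of a polynomial on the cell.

For a node of an earlier level, $V_j$ meets the regions of both children. In that node's coordinate, the cell thus lies in $(-\infty,-0.9]$, $[-1.1,1.1]$, or $[0.9,\infty)$. By (a) and (b), the node's term is within $R^{-L^2r}=a_{L-1}R^{-r}\le a_j\theta$ of a polynomial. Adding all terms gives pointwise error at most $2^La_j\theta$, which proves the first claim.

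Now let $B$ be an arm of $x\in V_j$. For any other node of level at most $j$, the arm lies either in the region of one of its children or outside its region. By (a), that node's term is a polynomial on $B$. Hence, on $B$, the function $q_0$ is within $2^La_j\theta$ of a polynomial plus $a_ju_+^r$. By (c),
$$\mathrm{dist}(B)\ge a_j\theta\,(4^r/7-2^L).$$
Since $n_0=O(r^2)$, this exceeds $3^r\varepsilon_j$ for large $d$. □

### 5.2 Counting Cuts.

**LEMMA 5.3.** *Let $S_0\subseteq\dots\subseteq S_{L-1}$ be cut sets such that $S_j$ has a cut inside every arm of level $j$. Then $\sum_j2^{-j}|S_j|\ge2L-2$.*

PROOF. Let $c_j$ count the cores of level $j$ that have a cut of $S_j$ inside them. Put $C_j=c_0+\dots+c_j$ and $C_{-1}=0$. Each of the other $2^j-c_j$ nodes of level $j$ needs two cuts in its region. By nestedness, $S_j$ also has at least $C_{j-1}$ cuts in earlier cores. Therefore
$$|S_j|\ge C_{j-1}+c_j+2(2^j-c_j)=2^{j+1}+2C_{j-1}-C_j .$$
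After division by $2^j$, the sum telescopes to $2L-C_{L-1}/2^{L-1}$. Finally, $C_{L-1}<2^L$. □

PROOF OF THEOREM 5.1. Suppose that the ratio $2^r$ is attainable for all $k\ge k_0$. Concatenate $N\ge k_0$ copies of $q_0$, and put $k_j=N(2^j+1)$. By Lemma 5.2, $\mathrm{opt}_{k_j}^2\le N\varepsilon_j^2$. The nested levels $S_j=H_{\lfloor\alpha k_j\rfloor}$ thus satisfy $E(S_j)^2\le4^rN\varepsilon_j^2$.

A copy *fails* at level $j$ if one of its arms of that level has no cut of $S_j$ inside it. By Lemma 5.2 and (1), each failing copy contributes at least $9^r\varepsilon_j^2$ to $E(S_j)^2$. Hence at most $L(4/9)^rN$ copies fail at some level. Applying Lemma 5.3 to the remaining copies gives
$$\big(1-L(4/9)^r\big)(2L-2)N\le\sum_j2^{-j}|S_j|\le\alpha(L+2)N .$$
For large $d$, this contradicts the choice of $L$. □

Theorems 2.2, 4.1, 4.2, and 5.1 together prove Theorem 2.1.

## APPENDIX

## A. Deferred Proofs

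### A.1 Evaluating the Error of an Interval.

Precompute the prefix sums of $q(i)^2$ and of $q(i)i^j$ for $0\le j\le d$ at the cuts of $X^0$. This takes time $O((d+1)s)$.

Let $I$ have $N$ points and midpoint $\mu$. If $N\le d+1$, its error is zero. Otherwise, the monic orthogonal polynomials on $I$ are the discrete Chebyshev polynomials, also used in [ADH+15]. With $\pi_{-1}=0$ and $\pi_0=1$, they satisfy [Gau04]
$$\pi_{j+1}=(x-\mu)\pi_j-b_j\pi_{j-1},\qquad b_j=\frac{j^2(N^2-j^2)}{4(4j^2-1)},\qquad\|(\pi_j)_I\|_2^2=Nb_1\cdots b_j .$$
Their coefficients take time $O((d+1)^2)$ in total. The prefix sums then give all inner products $\langle q_I,\pi_j\rangle$ within the same bound. Parseval's identity gives the best fit and $\mathrm{err}(I)$.

### A.2 Proofs of Lemmas 4.1 and 4.2.

PROOF OF LEMMA 4.1. The operator $\Delta^w$ has norm at most $2^w$ and annihilates polynomials of degree at most $d$. This gives the lower bound.

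The upper bound is trivial if $|I|\le w$. Otherwise, subtract from $q$ the polynomial that interpolates its first $w$ values on $I$. Summing the differences $w$ times shows that the remainder at $x$ equals
$$\sum_{i=\min I}^{x-w}\binom{x-i-1}{d}D_i .$$
This linear map has at most $|I|$ rows and columns, and its entries are at most $2^{|I|}$. Its norm is thus at most $|I|2^{|I|}\le4^{|I|}$. □

PROOF OF LEMMA 4.2. Let $K=I\cap J$ and $v=\lfloor|K|/w\rfloor\ge1$, so that $|J|\le4wv$. Let $p$ have degree at most $d$. The interval $K$ contains $v$ disjoint arithmetic progressions with $w$ terms and step $v$. On one of them, $|p|$ is at most $\|p_K\|_2/\sqrt v$. Lagrange interpolation from that progression gives, for $x\in J$,
$$|p(x)|\le\frac{\|p_K\|_2}{\sqrt v}\sum_{j=0}^d\frac{(4w)^d}{j!\,(d-j)!}\le(8e)^d\,\frac{\|p_K\|_2}{\sqrt v},$$
where we used $(d+1)^d/d!\le e^d$. Hence $\|p_J\|_2\le2\sqrt w\,(8e)^d\|p_K\|_2$.

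Take $p$ to be the difference of the best fits on $I$ and on $J$. Then $\|p_K\|_2\le\mathrm{dist}(I)+\mathrm{dist}(J)$. The best fit on $I$ has error at most $\mathrm{dist}(I)+\mathrm{dist}(J)+\|p_J\|_2$ on $I\cup J$. □

### A.3 Proof of Lemma 5.1.

For $|u|\le2$, let
$$\psi(u)=\Pr\big[\mathrm{Binom}(d-r,\ \tfrac12+\tfrac u4)>(d-r)/2\big].$$
This is a polynomial of degree at most $d-r$. Extend it by $0$ on the left and by $1$ on the right, and put $\varphi(u)=u^r\psi(u)$. Part (a) follows.

Since $d-r\ge d/2$, Hoeffding's inequality gives
$$|\varphi(u)-u_+^r|\le|u|^re^{-du^2/16}\qquad\text{for }|u|\le2,$$
and the difference vanishes elsewhere. The right side is largest at $u^2=8r/d$, where it is at most $(3\gamma)^{r/2}\le\theta$. For $1/2\le|u|\le2$, it is at most $2^re^{-d/64}\le R^{-L^2r}$ by (4). This proves (b).

For (c), we use two classical facts [Riv90]. If $p$ has degree at most $d$ and $|p|\le1$ on $[-1,1]$, then $|p'|\le d^2$ on that interval (Markov's inequality). Also, $|p(1+t)|\le T_d(1+t)\le e^{d\sqrt{2t}}$ for $t\ge0$, where $T_d$ is the Chebyshev polynomial.

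Suppose that $|p-u_+^r|\le\eta$ at all grid points of $[-\Lambda,1/4]$. Let $M$ be the maximum of $|p|$ on $[-\Lambda,0]$. Every point there is within $1/(8d^2)$ of a grid point of that interval, and $|p'|\le2d^2M$. Thus $M\le\eta+M/4$, so $M\le2\eta$. The second fact, with $t=1/(2\Lambda)$, gives
$$|p(1/4)|\le2\eta\,e^{\gamma d}\le2\eta\,e^{r+1}.$$
Therefore $4^{-r}\le\eta+2\eta e^{r+1}\le7\eta e^r$, and $\eta\ge11^{-r}/7$. The other interval follows by reflection, because $u_+^r=u^r-(-1)^r(-u)_+^r$. □
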